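\documentclass[letterpaper,12pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem*{rmk}{Remark}

\newcommand{\zz}{\mathbb{Z}}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\gap}{\operatorname{gap}}

\title{The Growth of the Integer Programming Gap\\ for Contingency Tables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
For every hierarchical model we determine how far the linear programming bound on a table entry can be from the integer bound, as some factors grow to $m$ levels and the others keep a fixed, sufficiently large size. The worst error grows either like $m^\kappa$ or like $\exp(m^{\lambda+o(1)})$. The exponents $\kappa$ and $\lambda$ are integers, given by minimum cuts in the simplicial complex of released margins. In the exponential case the Markov degree obeys the same law.
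\end{abstract}

\section{Introduction}

Let $\Delta$ be a simplicial complex whose vertex set $V$ is a set of \emph{factors}, and let the factor $v$ have $d_v$ levels. A \emph{table} is a function $u$ on the set $\prod_{v}[d_v]$ of \emph{cells}. Its $F$-\emph{margin} is obtained by summing out the factors not in $F$. Let $A$ be the matrix that sends $u$ to the list of its $F$-margins for $F\in\Delta$. If the margins $b$ of a table of counts are published, then the best upper bound on the entry in a cell $z$ is given by
\begin{equation}\label{ip}
{\rm Maximize}\quad u_z \quad\hbox{subject to}\quad Au=b,\ \ u\ge 0,\ \ u \hbox{ integral}.
\end{equation}
We write $\gap(\Delta)$ for the largest amount by which the optimum increases when integrality is dropped, over all $b$ for which (\ref{ip}) is feasible. By symmetry it does not depend on $z$. This is the number ${\rm gap}_+(A)$ of Ho\c sten and Sturmfels \cite[\S 4]{HSt}, who raised the problem of estimating it and computed it for $2\times2\times2\times2$ tables.

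The algorithms in \cite{HSt} and \cite{ES} find the gap of one matrix at a time, and are efficient in fixed dimension. For growing tables, the known results concern special families. Sullivant \cite{Su} found binary models whose gap is exponential in the number of factors. The universality theorem of De Loera and Onn \cite{DO} yields large gaps for $3\times m\times m$ tables with given line sums. The gap vanishes for the unimodular models, which are classified in \cite{BO}. Our aim is to find the rate of growth for every model.

Fix $\Delta$ and a set $T\subseteq V$ of \emph{growing} factors. We put $d_v=m$ for $v\in T$ and keep the other $d_v$ fixed. Implied constants may depend on everything except $m$.

A complex is \emph{prime} if its graph cannot be disconnected by deleting the vertices of a face, the empty face included. Suppose first that $\Delta$ is prime, and let $\FF$ be its set of facets. For distinct $F,G\in\FF$, let $\nu(F,G)$ be the maximum number of disjoint paths from $F$ to $G$ in the graph of $\Delta$ that use only growing vertices. A path may be a single vertex. By Menger's theorem,
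\begin{equation}\label{cut}
\nu(F,G)\;=\;\min_{F\in\mathcal X\subseteq\FF\setminus\{G\}}
\Bigl|\,T\cap\bigcup_{H\in\mathcal X}H\cap\bigcup_{H\notin\mathcal X}H\,\Bigr| .
\end{equation}
Hence ``$F=G$ or $\nu(F,G)\ge k$'' is an equivalence relation on $\FF$ for each $k\geq0$. Let $\CC_k(F)$ be the \emph{$k$-class} of $F$. The \emph{core} of a class is the set of growing vertices common to all its facets. A $k$-class is \emph{free} if its core has fewer than $k$ elements, and \emph{pinned} otherwise. We set
\begin{align*}
\lambda&\;=\;\max_{F\in\FF}\ \#\{k\ge1:\ |\CC_k(F)|\ge3\hbox{ and the $k$-class }\CC_k(F)\hbox{ is free}\},\\
\kappa&\;=\;\max_{F\in\FF}\ \#\{k\ge1:\ |\CC_k(F)|\ge3\hbox{ and }\CC_k(F)\ne\FF\}.
\end{align*}
For an arbitrary complex, $\lambda$ and $\kappa$ are the maxima of these numbers over its prime induced subcomplexes.

\begin{thm}\label{main}
There is a constant $d_0=d_0(\Delta)$ such that the following holds as $m\to\infty$, provided that $d_v\ge d_0$ for all $v\notin T$.
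\begin{itemize}
\item[(a)] If $\lambda=0$ then $\,1+\gap(\Delta)=\Theta(m^\kappa)$.
\item[(b)] If $\lambda\ge1$ then $\,\Omega(m^\lambda)\le\log\gap(\Delta)\le O(m^\lambda\log m)$.
\end{itemize}
The upper bounds hold for all values of the fixed $d_v$. The factor $\log m$ can be omitted if no prime induced subcomplex has a free $k$-class with exactly two facets.
\end{thm}

Thus, when the fixed factors are large enough, linear programming is accurate to within a constant exactly when $\lambda=\kappa=0$, and no model has a gap of intermediate growth such as $\sqrt m$ or $2^{\sqrt m}$. Sizes $d_v=m^{a_v}$ with positive integers $a_v$ are also covered: replace $v$ by $a_v$ growing vertices lying in the same facets. When all factors grow, the hypothesis on $d_0$ is vacuous. If, for instance, the facets are all the $k$-subsets of $V$, then $\nu$ is identically $k$, and we obtain the following.

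\begin{cor}
Let $2\le k<n$. The gap for $n$-way tables of format $m\times\cdots\times m$ with all $k$-way margins given is $2^{\Theta(m^k)}$.
\end{cor}

The exponent $\lambda$ also governs a second invariant. The \emph{Markov degree} is the least $D$ such that any two nonnegative integer tables with the same margins are connected, through such tables, by moves that relocate at most $D$ units. It is bounded when no two growing vertices are adjacent \cite{HiS}, and unbounded for $3\times m\times m$ tables with given line sums \cite{DO2}.

\begin{thm}\label{markov}
If $\lambda\ge1$ then the bounds of Theorem \ref{main}(b) also hold for the logarithm of the Markov degree, under the same hypotheses.
\end{thm}

Two points remain open. We do not know when the factor $\log m$ is needed, and we have not determined the least $d_0$. Some condition on the fixed factors is necessary, since line sums of $2\times m\times m$ tables have $\lambda=1$ and gap zero.

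Section 2 reduces the problem to prime complexes and gives the lower bound in (a). The upper bounds are derived in Section 3 from a Gomory--Hu tree. The lower bound in (b) takes two steps. In Section 4 we use a quadratic form to construct a walk of length $\Omega(m^\lambda)$ through the cells. In Section 5 we build margins that force an integer to double repeatedly along this walk.

As an illustration, take the $K_4$-model of all two-way margins of a four-way table. Its gap is $5/3$ for binary factors \cite{HSt}. If only the factor $1$ grows, then $\{12,13,14\}$ is a pinned $1$-class. If $1$ and $2$ grow, then the five facets other than $34$ form a free $1$-class. If $1,2,3$ grow, then $\FF$ is a free $1$-class and $\{12,13,23\}$ is a free $2$-class. With large enough fixed factors, Theorem \ref{main} gives
$$
\begin{array}{c|cccc}
\hbox{number of growing factors}&1&2&3&4\\ \hline
\hbox{gap}\rule{0pt}{14pt}&\Theta(m)&2^{\Theta(m)}&2^{\Theta(m^2)}&2^{\Theta(m^2)}
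\end{array}
$$

\section{Prime complexes and labelled tables}

We shall often \emph{glue} tables. Two nonnegative tables on $V_1$ and $V_2$ with the same margin on $V_1\cap V_2$ are margins of one nonnegative table on $V_1\cup V_2$, which can be chosen integral if they are. Indeed, this is a two-way transportation problem for each cell of $V_1\cap V_2$.

\begin{lemma}\label{prime}
The gap of $\Delta$ is the largest gap of a prime induced subcomplex.
\end{lemma}

\begin{proof}
Tables concentrated on one level of each factor outside $U$ show that the subcomplex induced on $U$ has gap at most $\gap(\Delta)$. If $\Delta$ is not prime, write $V=V_1\cup V_2$ with $V_1,V_2\neq V$, where $V_1\cap V_2$ is a face and every face lies in $V_1$ or in $V_2$. Let $A_z$ be the column of the cell $z$. The optimum of (\ref{ip}) is the largest $t$ for which $b-tA_z$ is feasible, and the same holds for the relaxation. By gluing, each of these optima is the minimum of the corresponding optima for $V_1$ and $V_2$. So $\gap(\Delta)$ is at most the larger of the two gaps, and we conclude by induction.
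\end{proof}

Although it is defined by one cell, the gap controls all cells at once.

\begin{lemma}\label{onesided}
Suppose that (\ref{ip}) is feasible, and let $u$ be a nonnegative real table with $Au=b$. Then some feasible integer table $u'$ satisfies $u'_z\ge u_z-\gap(\Delta)-1$ for all cells $z$.
\end{lemma}

\begin{proof}
Choose a feasible $u'$ for which $w=\min(u',\lfloor u\rfloor)$ has the largest sum. Suppose that $u'_z<u_z-\gap(\Delta)-1$. The nonnegative tables $u-w$ and $u'-w$ have the same margins, and $(u-w)_z>\gap(\Delta)$. Hence some nonnegative integer table $u''$ with these margins has $u''_z\ge1$. Since $w_z<\lfloor u_z\rfloor$, the table $w+u''$ is a better choice than $u'$.
\end{proof}

\begin{rmk}
Since $u$ and $u'$ have the same sum, $\|u-u'\|_1\le 2(\gap(\Delta)+1)\prod_v d_v$. The upper bound in Theorem \ref{main}(b) therefore holds for every cost vector with entries in $[-1,1]$, and in particular for minimizing a cell entry.
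\end{rmk}

A simplex has gap zero and $\lambda=\kappa=0$. \emph{From now on, $\Delta$ is prime and is not a simplex.} Then $V\setminus F$ is nonempty and connected for each facet $F$. Every vertex $v$ lies in at least two facets: if $F$ were the only one, then $F\setminus\{v\}$ would separate $v$ from $V\setminus F$. In particular $r:=|\FF|\ge3$.

For the lower bounds we use a change of coordinates. Choose finite sets $X_v$ for $v\in T$ and $Y_F$ for $F\in\FF$. A \emph{labelled cell} is a pair $(x,y)$ consisting of a \emph{position} $x\in\prod X_v$ and a \emph{label} $y\in\prod Y_F$. Write $x_F$ for the restriction of $x$ to $F\cap T$. We say that the facet $F$ \emph{sees} $x_F$ and all $y_H$ with $H\ne F$. An \emph{$F$-row} is the set of labelled cells on which these data take given values. A \emph{labelled table} is a function on labelled cells, and its margins are its sums over all rows.

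\begin{lemma}\label{labels}
Let $Y=\prod_F|Y_F|$. If $d_v\ge Y$ for $v\notin T$ and $m\ge Y|X_v|$ for $v\in T$, then the nonnegative labelled tables with given feasible margins can be identified with all the nonnegative tables with certain margins $b$. In particular, Lemma \ref{onesided} applies to labelled tables.
\end{lemma}

\begin{proof}
Let the level of $v$ encode $(y_F)_{F\not\ni v}$, and also $x_v$ if $v\in T$. Since each $V\setminus F$ is nonempty and connected, the labelled cells correspond to the cells in which adjacent vertices agree on the coordinates that they both encode. All other cells are excluded by zero margins on vertices and edges. Finally, some vertex of $F$ encodes $y_H$ if and only if $F\not\subseteq H$, that is, $H\ne F$.
\end{proof}

\begin{prop}\label{polylower}
If $\lambda=0$ and $\kappa\ge1$, and the fixed factors are large enough, then $\gap(\Delta)=\Omega(m^\kappa)$.
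\end{prop}

\begin{proof}
Let $k_0$ be the largest $k$ for which $\FF$ is a $k$-class. Some $(k_0+\kappa)$-class contains three facets $F_1,F_2,F_3$, and its core has at least $k_0+\kappa$ elements because $\lambda=0$. Choose $F_0\notin\CC_{k_0+1}(F_1)$. Then $|F_0\cap F_1\cap T|\le k_0$, so there is a set $I$ of $\kappa$ growing vertices that lie in $F_1,F_2,F_3$ and not in $F_0$.

Let $P$ be the $3\times3\times3$ zero-one array of a Latin square, and let $P'$ have the slices
$$
\frac12\begin{bmatrix}1&1&0\\1&0&1\\0&1&1\end{bmatrix},\qquad
\frac12\begin{bmatrix}1&1&0\\0&1&1\\1&0&1\end{bmatrix},\qquad
\frac12\begin{bmatrix}0&0&2\\1&1&0\\1&1&0\end{bmatrix}.
$$
Both arrays have all line sums $1$. Each of the two permutation matrices supported on the first slice meets each of the two supported on the second. Hence every Latin square meets the set $Z$ of the ten zeros of $P'$.

Take $|X_v|=\Theta(m)$ for $v\in I$ and $|X_v|=1$ otherwise. Take $Y_{F_1}=Y_{F_2}=Y_{F_3}=[3]$, let $Y_{F_0}$ be a point, and let the other $Y_F$ be $\{0,1\}$. Single out a position $x_0$, and let $N=\Theta(m^\kappa)$ be the number of other positions. Put $P^x=P$ for $x\ne x_0$ and $P^{x_0}=N(1-P)$. Define a labelled table whose entry at $(x,y)$ is $P^x(y_{F_1},y_{F_2},y_{F_3})$ if the binary coordinates of $y$ have even sum, and $N$ minus this number otherwise. Replacing $P$ by $P'$ gives a nonnegative real table $u$ with the same margins.

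Let $u'$ be any nonnegative integer table with these margins, and consider the cells whose binary coordinates are zero. The margins for $F_1,F_2,F_3$ force a Latin square at each $x\ne x_0$. The $F_0$-margin makes the sum over all positions equal to $N$ in every entry. So at $x_0$ the entries of $u'$ on $Z$ sum to at most $9N$, while each of these ten entries of $u$ equals $N$. Lemma \ref{onesided} gives $\gap(\Delta)\ge N/10-1$.
\end{proof}

\section{Upper bounds from a Gomory--Hu tree}

The function of $\mathcal X$ in (\ref{cut}) is the cut function of a hypergraph on $\FF$, so it is symmetric and submodular. It therefore has a \emph{Gomory--Hu tree} \cite{GR}. This is a tree with vertex set $\FF$ such that, for each edge $e=FG$, the bipartition obtained by deleting $e$ attains the minimum in (\ref{cut}). Let $Z_e$ be the set of growing vertices that occur on both sides of $e$. Thus $|Z_e|=\nu(F,G)$, and the $k$-classes are the components of the forest formed by the edges with $|Z_e|\ge k$.

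Put $S=V\setminus T$ and define the \emph{bags} $W_F=S\cup F\cup\bigcup_{e\ni F}Z_e$. The bags that contain a given vertex form a subtree, and $W_F\cap W_G=S\cup Z_e$ for $e=FG$. Introduce an unknown table $w_F$ on each bag, subject to the equations
\begin{equation}\label{system}
\begin{array}{ll}
\hbox{the $F$-margin of $w_F$ is the one given by $b$}&(F\in\FF),\\
\hbox{$w_F$ and $w_G$ have the same margin on $S\cup Z_e$}&(e=FG).
\end{array}
\end{equation}
By gluing along the tree, the nonnegative solutions of (\ref{system}) are exactly the lists of bag margins of nonnegative tables with $Au=b$. This holds over both $\rr$ and $\zz$. Let $\hat A$ be the matrix of (\ref{system}). Its columns have bounded $1$-norm.

Recall that the \emph{Graver basis} of an integer matrix $M$ consists of the nonzero integer vectors in $\ker M$ that are not sums of two such vectors from a common orthant. Every integer vector in $\ker M$ is a sum of Graver elements from its own orthant. Let $g(M)$ be the largest $1$-norm of a Graver element, or $2$ if that is larger. The next lemma is a quantitative form of the two-step Graver construction in \cite{SS} and \cite{HSu}.

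\begin{lemma}\label{compose}
Let the columns of $M$ have $1$-norm at most $C$, where $C\geq1$ is a constant. Suppose that deleting some rows leaves a block diagonal matrix with blocks $M_i$, and that the columns of $M_i$ meet at most $r_i$ of the deleted rows in total. Then
$$\log g(M)\;=\;O\Bigl(\sum_i(r_i+1)\log g(M_i)\Bigr).$$
\end{lemma}

\begin{proof}
Write a Graver element of $M$ as a sum of $N$ Graver elements of the blocks, all from its own orthant. Apply the deleted rows to the summands. The $N$ images sum to zero, and no proper nonempty subcollection does. The images coming from $M_i$ are supported on the same $r_i$ rows and have $1$-norm at most $\gamma_i=Cg(M_i)$.

Let $M'$ be the matrix whose columns are the distinct images. It has $n\le\sum_i(2\gamma_i+1)^{r_i}$ columns. A nonsingular square submatrix uses at most $r_i$ columns from $M_i$, so all minors are bounded by $D=\prod_i\gamma_i^{r_i}$. The multiplicities of the images form a minimal nonzero integer vector in the cone $\{a\ge0:M'a=0\}$. This vector is a nonnegative combination of at most $n$ integer extreme vectors with entries at most $D$. By minimality, the coefficients are at most $1$. Hence $N\le n^2D$, and $g(M)\le n^2D\max_i g(M_i)$.
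\end{proof}

\begin{prop}\label{graver}
Let $g=g([\hat A\mid {\rm Id}])$. Then $\log g=O(m^\lambda\ell)$, where $\ell=\log m$ if some free $k$-class has exactly two facets, and $\ell=1$ otherwise. If $\lambda=0$ then $\ell=1$.
\end{prop}

\begin{proof}
For a class $\CC$, let $M(\CC)$ be the submatrix whose rows belong to the facets and tree edges inside $\CC$, and whose columns are the unknowns $w_F$ for $F\in\CC$ and the unit columns of those rows.

Suppose that $|\CC|\le2$. After some rows are negated, $M(\CC)$ is the incidence matrix of a directed graph, with the row of one ground node omitted. Its Graver elements are the cycles of this graph, so $\log g(M(\CC))=O(\log m)$. If $|\CC|=1$ then the cycles have length $2$. If $\CC$ is an edge $e=FG$ and $\ell=1$, then $Z_e=F\cap G\cap T$. In that case $M(\CC)$ is a direct sum over the levels of $Z_e$. In each summand, every arc meets the ground node or one of the $O(1)$ rows belonging to $e$, so the cycles have bounded length. Thus $\log g(M(\CC))=O(\ell)$ whenever $|\CC|\le2$.

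Let $\lambda_k(F)$ be the number of $j>k$ for which the $j$-class $\CC_j(F)$ is free and has at least three facets. We claim that if a $k$-class $\CC$ is pinned or has at most two facets, then
$$\log g(M(\CC))=O(m^{a}\ell),\qquad\hbox{where } a=\max_{F\in\CC}\lambda_k(F).$$
The case $k=0$ is the desired bound. We use downward induction on $k$, and may assume that $\CC$ is pinned and $|\CC|\ge3$. For $F\in\CC$, take the least $j>k$ for which the $j$-class $\DD=\CC_j(F)$ is pinned or has at most two facets. These classes $\DD$ partition $\CC$, and
\begin{equation}\label{add}
\lambda_k(F)=(j-1-k)+\lambda_j(F).
\end{equation}
The core of $\CC$ lies in all its facets and in $Z_e$ for all its edges. So $M(\CC)$ is a direct sum over the levels of the core, and it suffices to treat one summand. Delete the rows of the edges that join different classes $\DD$, and assign their unit columns to either end. What remains is block diagonal. The block of $\DD$ is a direct summand of $M(\DD)$, together with zero columns. An edge of $\CC$ that leaves $\DD$ has $|Z_e|\le j-1$, and at least $k$ of these vertices belong to the core of $\CC$. Therefore the block of $\DD$ meets $O(m^{j-1-k})$ deleted rows. The claim now follows from Lemma \ref{compose} and (\ref{add}).

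Finally, let $\lambda=0$ and let $\{F,G\}$ be a $k$-class. Suppose that some growing vertex $v$ lies in $F\setminus G$. It lies in a further facet $H$, and $j=\nu(F,H)<k$. The $j$-class of $F$ contains $F,G,H$, so its core has at least $j$ elements. These and $v$ all lie in $F\cap H$, which gives the contradiction $\nu(F,H)>j$. Hence $F\cap T\subseteq G$. Since $|F\cap T|\ge k$, the class is pinned.
\end{proof}

The passage from Graver bases to the gap follows the proximity arguments of \cite{CGST} and, for block structured programs, of \cite{CEHRW}.

\begin{lemma}\label{round}
Suppose that (\ref{system}) has a nonnegative integer solution. Then every nonnegative real solution $w$ with $f$ non-integral coordinates is within $1$-norm distance $O(fg)$ of a nonnegative integer solution.
\end{lemma}

\begin{proof}
Let $w'$ be a nonnegative integer solution. The integer vector $s=\hat A(w-\lfloor w\rfloor)$ has $\|s\|_1=O(f)$. Write $(w'-\lfloor w\rfloor,-s)$ as a sum of Graver elements of $[\hat A\mid{\rm Id}]$ from its own orthant. At most $\|s\|_1$ summands have a nonzero second component. Their sum is $(h,-s)$ with $\|h\|_1=O(fg)$. The solution $\lfloor w\rfloor+h$ is nonnegative, since each of its coordinates lies between those of $\lfloor w\rfloor$ and $w'$.
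\end{proof}

\noindent{\sl Proof of the upper bounds in Theorem \ref{main}:}
Let (\ref{ip}) be feasible, and let $t$ be the integer part of the optimum of its relaxation. Choose a vertex $w$ of the polytope of nonnegative solutions of (\ref{system}) for the margins $b-tA_z$, and let $f$ be the number of its non-integral coordinates. Add to $w$ the bag margins of $t$ units in the cell $z$, and apply Lemma \ref{round}. The resulting integer solution for $b$ has at least $t-O(fg)$ units over $z$ in every bag. Removing these units, gluing, and putting them back into $z$ shows that
$$\gap(\Delta)=O(1+fg).$$
Since $f$ is polynomially bounded in $m$, Proposition \ref{graver} gives the upper bound in (b).

Let $\lambda=0$. Then $g=O(1)$, and it remains to bound $f$. Let $k_0$ be as in Proposition \ref{polylower}. The core of $\FF$ has at least $k_0$ elements. The system (\ref{system}) is a direct sum over the levels of this core, and we need only the summand containing $z$.

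Call a tree edge $e$ \emph{thick} if the $|Z_e|$-class containing it has at least three facets. Then $|Z_e|-k_0\le\kappa$, so our summand has $O(m^\kappa)$ rows belonging to thick edges. The other edges form a matching, and each is a class with two facets. As we saw above, deleting the thick rows leaves a network flow problem in which all cycles have bounded length. The arcs on which $w$ is non-integral form a subgraph without bridges, because the demands are integers. Any basis of cycles covers this subgraph, so its cycle space has dimension $\Omega(f)$. As $w$ is a vertex, no nonzero vector in this space is annihilated by the thick rows. Hence $f=O(m^\kappa)$. \qed

\section{A long walk near the kernel of a quadratic form}

Assume now that $\lambda\ge1$. Let $G_1$ be a facet attaining the maximum in the definition of $\lambda$, and let $k_1<\dots<k_\lambda$ be the integers counted there. Write $\CC^s=\CC_{k_s}(G_1)$, and let $K_s$ be its core, so that $|K_s|<k_s$. Choose two further facets $G_2,G_3\in\CC^\lambda$. We call $G_1,G_2,G_3$ the \emph{main} facets.

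We need a large set of positions that can be enforced by margins, and in which each main facet determines the position. Such sets arise as zeros of quadratic forms. This device was used by Strassen \cite{St} to degenerate the matrix multiplication tensor, and was related to minimum cuts by Vrana and Christandl \cite{VC}. We obtain our form from the rubber band method of \cite{LLW}; the rank estimate in the proof also appears in \cite{STD}.

\begin{lemma}\label{form}
There is a positive semidefinite matrix $Q\in\rr^{T\times T}$, with $Q_{vv'}=0$ whenever $v\ne v'$ are not adjacent, whose kernel has a basis $w_1,\dots,w_\lambda\in\zz^T$ such that, for every $s$,
\begin{itemize}
\item[(i)] $w_s$ vanishes on $K_s$, and
\item[(ii)] the restrictions of $w_1,\dots,w_s$ to any $F\in\CC^s$ are linearly independent.
\end{itemize}
\end{lemma}

\begin{proof}
Put $R=G_1\cap T$. There is a rational positive definite matrix $Q_0$ with the required zeros such that, for all $F\neq G_1$, the submatrix of $Q_0^{-1}$ with rows $F\cap T$ and columns $R$ has rank at least $\nu(F,G_1)$. These conditions are Zariski open, so it suffices to meet them for one $F$ at a time. Take $\nu(F,G_1)$ disjoint paths from $R$ to $F\cap T$, and subtract from the identity a small positive multiple of the adjacency matrix of these paths. In the inverse, the submatrix indexed by the last and first vertices of the paths is diagonal and nonsingular.

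Let $E=\{x:(Q_0x)_v=0\hbox{ for }v\notin R\}$. This is the span of the columns of $Q_0^{-1}$ indexed by $R$. It projects isomorphically onto $\rr^R$, and $|R|\ge k_\lambda$. Hence its projection to any $F\in\CC^s$ has dimension at least $k_s$. Let $E_t$ be the subspace of $E$ vanishing on $K_t$. For $t\le s$, the projection of $E_t$ to $F\in\CC^s$ has dimension at least
$$k_s-|K_t|\;\ge\;k_s-k_t+1\;\ge\;s-t+1 .$$
So for given $s$ and $F$ we can achieve (ii) by choosing $w_t\in E_t$ in the order $t=s,s-1,\dots,1$. Generic integer vectors $w_t\in E_t$ then satisfy (ii) for all $s$ and $F$.

The quadratic form
$$x\;\longmapsto\;x^{\top}Q_0x-\min\{\xi^{\top}Q_0\xi:\ \xi|_R=x|_R\}$$
is positive semidefinite with kernel $E$. It has the required zeros, since $R$ is a face. Add to it a positive semidefinite form in $x|_R$ whose kernel is spanned by the restrictions of $w_1,\dots,w_\lambda$. The sum is the desired $Q$.
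\end{proof}

By (ii), the kernel of $Q$ projects injectively to each main facet.

\begin{lemma}\label{walk}
For every integer $L\ge1$ there are points $x^0,\dots,x^N\in\zz^T$ of norm $O(L)$, with $N\ge L^\lambda$, and facets $H_1,\dots,H_N$, such that
\begin{itemize}
\item[(i)] $x^{i-1}$ and $x^i$ agree on $H_i$;
\item[(ii)] $x^i-o^i\in\ker Q$ for an \emph{offset} $o^i\in\zz^T$ of norm $O(1)$;
\item[(iii)] each point occurs $O(1)$ times among the $x^i$;
\item[(iv)] each pair $(H_i,x^i_{H_i})$ occurs for $O(1)$ values of $i$.
\end{itemize}
The constants do not depend on $L$.
\end{lemma}

\begin{proof}
Traverse the grid $\{0,\dots,L\}^\lambda$ back and forth, with the last coordinate moving fastest. Every grid point $a$ is visited once. Each step changes one coordinate $a_s$ by $\pm1$, and at that moment $a_t\in\{0,L\}$ for all $t>s$. Map $a$ to $\sum a_tw_t$, and replace each step $\pm w_s$ by a shortest sequence of unit steps in $\zz^T$. Such a unit step changes a coordinate $v\notin K_s$, and we assign to it a facet $H\in\CC^s$ with $v\notin H$.

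Properties (i) and (ii) are clear, and (iii) holds because the $w_t$ are independent. For (iv), there are $O(1)$ choices for $s$, for the offset, and for the values $a_t\in\{0,L\}$ with $t>s$. Once these are fixed, $x_H$ determines $a_1,\dots,a_s$ by Lemma \ref{form}(ii).
\end{proof}

\section{Doubling along the walk}

We now construct an integer labelled table $\mu$ with zero margins. It is a sum of small \emph{blocks} placed along the walk. Each coordinate $y_F$ of a label will consist of a \emph{name} and a \emph{digit} $\epsilon_F\in\{0,1,2,3\}$. A block has one position and one name for each facet. The $4^r$ cells with that position and those names form its \emph{box}.

\medskip\noindent{\bf The blocks.}
Write $\epsilon_1,\epsilon_2,\epsilon_3$ for the digits of the main facets. Let $\delta_p$ be the indicator function of the digit $p$, and put $\chi=\delta_0-\delta_1$. We use the following functions of $(\epsilon_1,\epsilon_2,\epsilon_3)$, each multiplied by $\chi(\epsilon_F)$ for every facet $F$ that is not main. The sums are over $p,q\in\{0,1\}$.
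\begin{align*}
B_0&=\delta_0\otimes\chi\otimes\chi,\\
B_1&=\textstyle\sum(-1)^{p+q}\,\delta_{2p+q}\otimes\delta_p\otimes(\delta_q-\delta_2),\\
B_2&=\textstyle\sum(-1)^{p+q}\,\delta_{2p+q}\otimes(\delta_0\otimes\delta_q-\delta_1\otimes\delta_2),\\
B_3&=\textstyle\sum(-1)^{p+q}\,\delta_{2p+q}\otimes\chi\otimes\delta_{(p+q)\bmod 2},\\
B_H&=\delta_{\epsilon_H}\otimes\chi\otimes\chi\qquad(H\hbox{ a facet that is not main}).
\end{align*}
Arrange copies of these in a chain, in which every \emph{joint} between consecutive blocks has a facet as its \emph{direction}:
$$B_0\xrightarrow{G_1}B_1\xrightarrow{G_2}B_2\xrightarrow{G_3}B_3\xrightarrow{G_1}B_1\xrightarrow{G_2}\cdots\xrightarrow{G_3}B_3\xrightarrow{G_1}B_0 .$$
A triple $B_1,B_2,B_3$ is a \emph{round}. We take $n=4N$ rounds, four for each step of the walk.

For the $i$th step we designate a joint of direction $H_i$ as a \emph{switch}. If $H_i=G_j$, it is the joint entering $B_j$ in the first of the four rounds. If $H=H_i$ is not main, we replace the joint entering that round by
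$$\xrightarrow{G_1}B_H\xrightarrow{\ H\ }B_H\xrightarrow{G_1}$$
and let the middle joint be the switch. These two blocks form a \emph{relay} for $H$. A block preceded by exactly $i$ switches receives the position $x^i$ and the offset $o^i$.

The following identities are immediate from the formulas. Summing $B_0$, $B_1$ or $B_H$ over $\epsilon_1$ gives $\chi\otimes\chi$, and summing $B_3$ over $\epsilon_1$ gives $2\,\chi\otimes\chi$. The blocks $B_1$ and $B_2$ have the same sum over $\epsilon_2$, and $B_2$ and $B_3$ have the same sum over $\epsilon_3$. A block sums to zero over $\epsilon_F$ unless $F$ is the direction of one of its joints.

\medskip\noindent{\bf The names.}
Cutting the chain at all joints of direction $F$ divides it into \emph{$F$-runs}. For main $G$, a $G$-run has at most five blocks, while at least ten blocks lie between two switches. Hence the union of two overlapping runs of main facets contains at most one switch. For each block, let $\pi_F$ be the parity of the number of earlier switches of direction $F$. It is constant on $F$-runs. The \emph{state} of a block consists of its offset and its parity vector $(\pi_F)_{F\in\FF}$.

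Since $\ker Q$ projects injectively to each main facet and the offsets are bounded, there is a constant $C$ with the following property:
\begin{equation}\label{close}
\begin{array}{l}
\hbox{if each of $x,x'$ differs from a point of $\ker Q$ by an offset,}\\
\hbox{and $x,x'$ agree on a main facet, then $\|x-x'\|\le C$.}
\end{array}
\end{equation}
For each main $G$, color the $G$-runs so that distinct runs containing positions within distance $2C$ have different colors. Every relay is a $G_1$-run. We reserve separate colors for the relays for each $H$, and give different colors to two relays for $H$ whose positions agree on $H$. By Lemma \ref{walk}(iii) and (iv), each run has $O(1)$ conflicts, so $O(1)$ colors suffice.

All blocks in an $F$-run get the same $F$-name. If $F$ is not main, this name is $\pi_F$. If $F$ is main, it consists of $\pi_F$, the color of the run, and the set of the one or two states that occur in the run. The number of names is bounded independently of $L$. So Lemma \ref{labels} applies with $L=\Theta(m)$ and a constant $d_0$.

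Multiply the $t$th block by $(-1)^t2^j$, where $j$ is the number of rounds completed before it, and let $\mu$ be the sum of the resulting tables. The two blocks at a joint of direction $F$ have the same $x_F$ and the same names for all facets other than $F$. Their $F$-margins therefore cancel, and all margins of $\mu$ are zero.

\begin{lemma}\label{rows}
The boxes are disjoint. If $G$ is main, then a $G$-row meets at most one box, or else only the two boxes at a joint of direction $G$. An $H$-row that meets a relay for $H$ meets no box outside that relay.
\end{lemma}

\begin{proof}
Suppose that the boxes of two different blocks meet the same $G$-row. By (\ref{close}) and the coloring, the blocks lie in the same run for each of the other two main facets. So at most one switch lies between them. A joint whose direction $H$ is not main is a switch, and it would make their $H$-names differ. Thus all joints between the blocks have direction $G$, and the blocks are consecutive. They lie in different $G$-runs with different colors, so their boxes are disjoint. The last assertion follows from the coloring of the relays, because $H$ sees the $G_1$-name.
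\end{proof}

Let $u^0$ be the labelled table that equals a positive integer $R$ on the support of $\mu$ and is zero elsewhere. The next lemma is the central step.

\begin{lemma}\label{support}
Every nonnegative labelled table $u$ with the margins of $u^0$ is supported on the boxes.
\end{lemma}

\begin{proof}
Every row through a cell in the support of $u$ meets the support of $\mu$. Any two coordinates of a label are seen by a third facet. So all labels that occur in $u$ or $u^0$ belong to the set $\Lambda$ of labels $y$ in which every two names occur together in some block.

We first attach an offset to each $y\in\Lambda$. The names of $y$ determine a parity vector $\pi(y)$. Let $G$ be main. The $G$-name of $y$ lists either one state, or two states whose parity vectors differ in a single coordinate $H\ne G$. By the definition of $\Lambda$, each coordinate of $\pi(y)$ agrees with that of a listed state. Hence exactly one listed state has the parity vector $\pi(y)$. This state does not depend on $G$. Indeed, two main names of $y$ are the names of overlapping runs, and the at most two states in their union have different parity vectors. Let $o(y)$ be the offset of this state. On a box, $o(y)$ is the offset of the block.

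The state is determined by $y_G$ and one further coordinate $y_H$, where $H$ is determined by $y_G$. Therefore, for any choice of the main facet $G$, every function of $o(y)$ can be written on $\Lambda$ in the form
\begin{equation}\label{pairs}
\sum_{H\ne G}\phi_H(y_G,y_H).
\end{equation}
Now consider the nonnegative function
$$f(x,y)=(x-o(y))^{\top}Q\,(x-o(y))=x^{\top}Qx-2\sum_{v\in T}x_v\,(Qo(y))_v+o(y)^{\top}Qo(y).$$
We claim that, for $y\in\Lambda$, it is a sum of terms each of which is seen by one facet. For $x^{\top}Qx$ this follows from the zeros of $Q$. For the last term it follows from (\ref{pairs}) and $r\ge3$. For $x_v(Qo(y))_v$, choose two facets containing $v$, and use (\ref{pairs}) with a main facet $G$ different from both. Then $x_v\phi_H(y_G,y_H)$ is seen by whichever of the two facets differs from $H$. This proves the claim. It follows that $\sum fu=\sum fu^0=0$, and so $x-o(y)\in\ker Q$ on the support of $u$.

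Let $(x,y)$ lie in this support. For $i=1,2,3$, let $t_i$ be a block whose box meets the $G_i$-row of $(x,y)$. By (\ref{close}), the three positions are within distance $C$ of $x$. If $\{i,j,k\}=\{1,2,3\}$, then $t_j$ and $t_k$ both have the $G_i$-name of $y$, so they lie in the same $G_i$-run. Choose $i$ such that $t_i$ lies weakly between the other two blocks. Then $t_i$ lies in that run too, so all names of $y$ are those of $t_i$. Hence $o(y)$ is the offset of $t_i$. The difference between $x$ and the position of $t_i$ thus lies in $\ker Q$ and vanishes on $G_i$. It is zero, and $(x,y)$ lies in the box of $t_i$.
\end{proof}

For a labelled table $h$ and a block $t$, let $\theta_t(h)$ be the sum of $\chi(\epsilon_2)\chi(\epsilon_3)\,h$ over those cells in the box of $t$ whose digits at the facets that are not main are zero. Let $\theta$ be this functional for the last block.

\begin{lemma}\label{double}
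If $u$ is a nonnegative integer labelled table with the margins of $u^0$, then $\theta(u-u^0)$ is divisible by $2^n$.
\end{lemma}

\begin{proof}
Put $h=u-u^0$. By Lemmas \ref{rows} and \ref{support}, the sums of $h$ over $\epsilon_F$ on the two sides of a joint of direction $F$ are opposite. Every block also has a main facet $G$ that is not the direction of any of its joints. On its box, $h$ sums to zero over $\epsilon_G$, and each cell in the support of $h$ agrees, except perhaps in $\epsilon_G$, with a cell in the support of that block. Hence the support of $h$ satisfies
$$\begin{array}{ll}
\epsilon_2=\lfloor\epsilon_1/2\rfloor\ \hbox{ on }B_1,&
\epsilon_2=\lfloor\epsilon_3/2\rfloor\ \hbox{ on }B_2,\\[2pt]
\epsilon_3=(p+q)\bmod 2\ \hbox{ for $\epsilon_1=2p+q$ on }B_3,\quad&
\epsilon_1=\epsilon_H\ \hbox{ on }B_H.
\end{array}$$
The $G_2$-rows shared by $B_1$ and $B_2$ show in addition that $\epsilon_1=2p+q$ implies $\epsilon_3\in\{q,2\}$ on these two blocks.

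Since $\epsilon_1=\epsilon_H$ on a relay, the sum of $h$ over $\epsilon_1$ is the same on the first block of the relay and on the block following the relay. So these two blocks have the same value $\theta_t(h)$.

Now consider a round, and set the digits of the facets that are not main to zero. On $B_1$ the table $h$ has integer values $a_{pq}$ at $(2p+q,p,q)$ and $-a_{pq}$ at $(2p+q,p,2)$, and vanishes elsewhere. So $\theta_t(h)=\sum(-1)^{p+q}a_{pq}$ there. On $B_2$ the values must be $-a_{pq}$ at $(2p+q,0,q)$ and $a_{pq}$ at $(2p+q,1,2)$. On $B_3$ they must be $a_{pq}$ at $(2p+q,0,(p+q)\bmod2)$ and $-a_{pq}$ at $(2p+q,1,(p+q)\bmod 2)$. On the next block we therefore get $\theta_t(h)=-2\sum(-1)^{p+q}a_{pq}$. Thus each round multiplies the value by $-2$.
\end{proof}

\noindent{\sl Proof of Theorem \ref{main}:}
By Lemma \ref{prime}, Proposition \ref{polylower} and Section 3, only the lower bound in (b) for prime $\Delta$ remains. Take $R=2^{n-r-1}$. The entries of $\mu$ are at most $2^n$ in absolute value, so $u=u^0+2^{-n}R\mu$ is a nonnegative real table with the margins of $u^0$. It satisfies $|\theta(u-u^0)|=4R$.

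Let $u'$ be any nonnegative integer table with these margins. The $G_2$-rows show that $u'$, $u$ and $u^0$ all have the sum $2^{r-1}R$ on the last box. Hence $|\theta(u'-u^0)|\le2^rR<2^n$, and Lemma \ref{double} gives $\theta(u'-u^0)=0$. So on the $4^r$ cells of the last box, $u-u'$ has sum zero and $1$-norm at least $4R$. One of its entries is at least $2R/4^r$. By Lemma \ref{onesided},
$$\gap(\Delta)\;\ge\;2^{\,n-3r}-1,\qquad\hbox{where } n\ge4L^\lambda=\Omega(m^\lambda).$$
This completes the proof. \qed

\medskip\noindent{\sl Proof of Theorem \ref{markov}:}
The Markov degree does not increase on passing to an induced subcomplex. When two complexes are glued along a face, it is at most the maximum of $2$ and their Markov degrees \cite{DS}. So we may again assume that $\Delta$ is prime.

For the lower bound take $R=2^n$. Then $u^0$ and $u^0+\mu$ are nonnegative integer tables with the same margins and different values of $\theta$. Any sequence of moves between them contains a move that changes $\theta$. By Lemma \ref{double}, this move has $1$-norm at least $2^n$.

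For the upper bound, take two nonnegative integer tables with the same margins. Their lists of bag margins are connected, through nonnegative solutions of (\ref{system}), by Graver elements of $\hat A$. These have $1$-norm at most $g$. Each such step lifts to a move of degree at most $g$: remove at most $g$ units from the current table so that its bag margins do not exceed the new ones, and supply the difference by gluing. We arrive at two tables with the same bag margins. The bags form a decomposable model, so these tables are connected by moves of degree $2$ \cite{Do}. The Markov degree is therefore at most $g$, and Proposition \ref{graver} applies. \qed

\end{document}
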